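# How Much Work Must an Online Non-Preemptive Scheduler Reject?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lucarelli, Thang, Srivastav and Trystram (ESA 2016) obtained a constant competitive ratio for online non-preemptive weighted flow-time, using slightly faster machines and rejecting an arbitrarily small fraction of the total weight. Later papers removed the need for extra speed. The rejected jobs, however, may carry almost all of the *work*, that is, of the total processing time. We show that no constant speed makes the rejected work arbitrarily small, and we determine how small it can be.

At speed $s\ge1$, the infimum of the fractions of rejected work that permit a bounded competitive ratio is exactly $1/(s+1)$ for deterministic algorithms, on one machine and on unrelated machines. For randomized algorithms, with an oblivious adversary and rejected work bounded in expectation, it is $\Theta(1/s)$ on two or more unrelated machines with immediate dispatch, and $\Theta(\log(s+1)/s^2)$ on one machine. The algorithm matching the last bound is not claimed to run in polynomial time. Its guarantee cannot be proved by duality for the usual time-indexed linear program: against that program, even offline schedules cannot go below $1/(s+1)$. All lower bounds use unit weights.

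**Keywords and phrases** Online algorithms, Non-preemptive scheduling, Resource augmentation, Lower bounds

## 1 Introduction

Competitive analysis often declares a scheduling problem hopeless even though simple rules handle it well. Resource augmentation responds by granting the algorithm something that the adversary lacks, such as faster machines [12], more machines [17], or the right to discard jobs [4]. A result of this kind is convincing when the extra resource is small. Whether it is small depends on how it is measured.

Consider the non-preemptive minimization of total weighted flow-time. Lucarelli et al. [16] showed that speed alone gives no bounded deterministic ratio. They then gave a $(1+\epsilon_s)$-speed $O(1/(\epsilon_s\epsilon_r))$-competitive algorithm for unrelated machines which rejects an $\epsilon_r$-fraction of the weight, and they asked whether rejection is the stronger resource. Two later papers [10, 15] support this view: they achieve the ratio $O(1/\epsilon_r^3)$ with no extra speed.

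These algorithms all drop the running job once enough weight has arrived behind it. For example, if one long job is followed by slightly more than $1/\epsilon_r$ tiny jobs of the same weight, the algorithm of [16] rejects the long job. It loses little weight and nearly all of the work. We ask how much of this loss is unavoidable.

### 1.1 Rejected Work as a Resource

Extra speed excuses the algorithm from a part of the work of every job. Measuring rejection in work therefore expresses both resources in the same unit. Work is also what a provider loses when it charges for machine time. The following is an instance of the generalized resource augmentation model of [16].

▶ **Definition 1** (Work threshold)**.** An *$(s,\rho)$-algorithm* uses machines of speed $s$ and rejects at most a $\rho$-fraction of the work of every instance. For a randomized algorithm, work is counted in expectation. The *work threshold* of a class of algorithms at speed $s$ is the infimum of the values $\rho$ for which the class contains an $(s,\rho)$-algorithm with bounded competitive ratio.

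The adversary has unit speed and rejects nothing. The ratio may depend on $s$ and $\rho$, but not on the instance. With weight in place of work, the threshold is zero already at $s=1$ [10, 15]. With preemption, it is zero for every $s>1$ [1].

### 1.2 Our Contributions

We prove that the work threshold is positive at every speed $s\geq 1$. Hence the guarantee of [16] cannot be obtained for work, even with randomization, any constant speed and any constant ratio. Our bounds are as follows.

| Algorithms | Machines | Adversary | Work threshold |
|---|---|---|---|
| deterministic | one, or unrelated | non-preemptive | $1/(s+1)$ |
| randomized, even offline | one | preemptive | $1/(s+1)$ |
| randomized, immediate dispatch | two or more unrelated | non-preemptive | between $1/(4es)$ and $1/(s+1)$ |
| randomized | one | non-preemptive | $\Theta(\log(s+1)/s^2)$ |

The first row (Theorem 4) has a short proof and extends to $\ell_k$-norms. It shows that at speed close to 1, nearly half of the work must be given up in the worst case.

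The second row (Theorems 4 and 5) uses jobs on many nested time scales, each scale carrying little work. The third row (Theorems 4 and 6) uses a similar nesting. It shows that in the setting of [16], randomization gains at most a constant factor.

The last row (Theorems 7 and 13) is the most involved. A non-preemptive adversary needs a quiet interval for each long job, and an algorithm can try to find these intervals. The lower bound hides them in a memoryless sequence of short jobs. The upper bound shows that no instance hides them much better. It is attained by an $O(s^3)$-competitive algorithm which solves offline subproblems exactly.

Comparing the second and fourth rows reveals a limit of the duality approach. For large $s$, there are values of $\rho$ for which a competitive algorithm exists, but no dual solution of the linear program of [16] can certify a bounded ratio.

Our algorithms never interrupt a job. They bound the rejected work and not the rejected weight, so their guarantees are incomparable with those of [10, 15, 16].

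### 1.3 Related Work

Without augmentation, the deterministic ratio on one machine is $\Omega(n)$ for $n$ jobs [3, 13], and the randomized ratio is $\Omega(\sqrt n)$ [6]. Geng et al. [8] recently matched the latter for unit weights and known $n$. In the offline single-machine problem, constant speed gives a constant approximation [2].

The rejection model is due to Choudhury et al. [4]. They also allow rejection costs that differ from the weights. For *preemptive* maximum weighted flow-time under restricted assignment, they show that any positive budget then suffices. The non-preemptive results [10, 14, 15, 16] measure rejection by weight or by number of jobs. We know of no earlier bounds on the work threshold.

We use several known ideas. Lemma 2 adapts the classical instance of [3, 13]. Our deterministic algorithm follows a simulated preemptive schedule, as in [18], and serves jobs with large slack greedily, as studied by Goldwasser [9]. Flooding the machine that received a flexible job is familiar from [7], and randomly placed short jobs appear in [6, 8]. Delaying a long job by a random amount of idle time is used in [8]. We draw this delay from an exponential distribution for the same reason as in follow-the-perturbed-leader [11]. The potential in Lemma 10 is a weighted form of that of Edmonds and Pruhs [5].

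## 2 Problem Definition and Notation

We use the scheduling model of [16]. Job $j$ is revealed at its release time $r_j\ge0$, with a weight $w_j>0$ and a processing time $p_{ij}\in(0,\infty]$ for each machine $i$. It is dispatched at once to a machine where its processing time is finite, and it never migrates. Its *size*, or *work*, $p_j$ is its processing time on that machine. At speed $s$ it runs for $p_j/s$ time units. In our lower bounds, a job has the same size on every machine that can run it.

A job may be rejected at any time. A job that is interrupted or never completed counts as rejected. A job completed at time $C_j$ has flow-time $F_j=C_j-r_j$, and the *cost* of a schedule is $\sum w_jF_j$ over the completed jobs.

Let $\mathrm{OPT}$ be the least cost of a unit-speed non-preemptive schedule of all jobs. An algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every fixed instance. We write $V=\sum_jp_j$, and $|Y|$ for the measure of a set $Y$ of times. A job is *pending* during $[r_j,C_j)$. Throughout, $s\ge1$.

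To *fill* an interval on a machine means to cut it into pieces of a small length $\theta$ and, at the start of each piece, to release a *short* job of size $\theta$ that only this machine can run. All jobs in our lower bounds have weight 1.

## 3 The Threshold $1/(s+1)$

We begin with deterministic algorithms.

▶ **Lemma 2.** *If $\rho<1/(s+1)$, then no deterministic $(s,\rho)$-algorithm has a bounded ratio on one machine. The same holds for the $\ell_k$-norm of the flow-times, for every integer $k\ge1$.*

**Proof.** Release a job of size 1 at time 0. If nothing else arrives, the algorithm must complete it. Let $t$ be its starting time. Put $\theta=1/(sn)$ and release $n$ jobs of size $\theta$ at times $t+\theta,\dots,t+n\theta$.

The adversary runs the short jobs on arrival. It runs the long job first if $t\ge1$, and last otherwise. Thus its schedule has $\sum_jF_j^k\le 4^k+1$.

The algorithm may reject work $\rho(1+1/s)=1/s-\gamma$, where $\gamma>0$ does not depend on $n$. So it runs the long job until $t+1/s$, and it completes at least $\gamma/\theta$ short jobs. The $i$-th short job, if completed, has flow-time at least $(n-i+1)\theta$. Hence at least $\gamma/(2\theta)$ completed jobs have flow-time at least $\gamma/2$. The ratio is unbounded as $n\to\infty$. ◀

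### 3.1 Algorithm and Analysis

We use the following result of Anand et al. [1]. For $\epsilon\in(0,1]$, there is a deterministic online preemptive algorithm for unrelated machines, with immediate dispatch and no migration, that is $(1+\epsilon)$-speed $O(1/\epsilon)$-competitive for weighted flow-time against the preemptive optimum. For the weighted $\ell_k$-norm, there is such an algorithm with a ratio depending only on $k$ and $\epsilon$.

We simulate this algorithm and copy its dispatching decisions. Let $\tilde C_j$ be the simulated completion time of $j$. Job $j$ is *due* during
$$\big[\tilde C_j,\ \tilde C_j+(\tilde C_j-r_j)/\epsilon\big). \tag{1}$$
A free machine starts any of its due jobs and runs it to completion. A job not started during (1) is rejected.

The next lemma is stated so that we can reuse it in Section 5.

▶ **Lemma 3.** *Suppose that each job $j$ of some set receives $p_j$ units of service during $[r_j,\tilde C_j]$, from a process whose total rate is at most $\sigma$. Let $Y$ be a finite union of intervals. Then the jobs whose interval (1) lies in $Y$ have total size at most $\sigma(1+\epsilon)|Y|$.*

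**Proof.** Consider a maximal interval of $Y$, with endpoints $a<b$. If it contains (1), then $a\le \tilde C_j\le b$ and $\tilde C_j-r_j\le\epsilon(b-a)$. All such jobs are therefore served within $[a-\epsilon(b-a),b]$. Sum over the maximal intervals. ◀

▶ **Theorem 4.** *For every $\epsilon\in(0,1]$, there is a deterministic $O(1/\epsilon^2)$-competitive $(s,\frac{1+3\epsilon}{s+1})$-algorithm on unrelated machines. The deterministic work threshold is exactly $1/(s+1)$, on one machine and on unrelated machines, for weighted flow-time and for every fixed weighted $\ell_k$-norm with integer $k\geq1$.*

**Proof.** Since $p_j\le2(\tilde C_j-r_j)$, every completed job has $F_j\le(3+1/\epsilon)(\tilde C_j-r_j)$. This gives the ratios, even against a preemptive adversary.

A machine that completes work $A$ is busy for $A/s$ time units. It is busy throughout the interval (1) of every job that it rejects. By Lemma 3, it rejects work at most $(1+\epsilon)^2A/s$. As a fraction of the work dispatched to it, this is at most
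$$\frac{(1+\epsilon)^2}{s+(1+\epsilon)^2}\le\frac{1+3\epsilon}{s+1}.$$
The lower bound is Lemma 2. ◀

### 3.2 The Gap of the Linear Programming Formulation

On one machine, the relaxation used in [16] is
$$\min\sum_j\int_{r_j}^\infty\frac{w_j}{p_j}(t-r_j+p_j)\,x_j(t)\,dt
\quad\text{s.t.}\quad\int_{r_j}^\infty x_j(t)\,dt\ge p_j,\quad\sum_jx_j(t)\le1,\quad x\ge0.$$
Its value, and hence that of every dual solution, is at most twice the preemptive optimum $\mathrm{OPT}_{\rm pre}$. We show that no comparison with this quantity can go below $1/(s+1)$.

▶ **Theorem 5.** *For every $\rho<1/(s+1)$ and every $c$, there is a single-machine instance on which every distribution over non-preemptive speed-$s$ schedules with expected rejected work at most $\rho V$ has expected cost greater than $c\cdot\mathrm{OPT}_{\rm pre}$.*

**Proof.** Fix integers $m,L,M\ge2$ and let $q=1-1/m$. An integer $B$ will tend to infinity, and all $o(1)$ terms are uniform over schedules. Put $\ell_0=1/B$ and $\ell_{i+1}=\ell_i/(mB^2)$.

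A *segment* of level $i$ is an interval made of $B$ consecutive *blocks* of length $\ell_i$. The only segment of level 0 is $[0,1)$. In every block of level $i<L$, do the following.

- Release a job of size $\ell_i/m$ at the start of the block.
- Cut the block into $B$ equal *groups*, and each group into $m$ equal parts.
- Reserve the first part of each group for this job. The other $m-1$ parts are segments of level $i+1$.

Let $A_i$ be the union of the segments of level $i$. Then $|A_i|=q^i$ and $V=1-q^L$. Running each job in its reserved parts gives $F_j\le mp_j$, so $\mathrm{OPT}_{\rm pre}\le m$.

Fix a non-preemptive schedule of speed $s$. A job of level $i$ is *punctual* if it is completed with flow-time at most $M\ell_i$. Let $x_i$ be the work of these jobs. Let $U_i$ be the set of times at which punctual jobs of levels less than $i$ run, and put $v_i=|A_i\setminus U_i|$. Then $U_0=\emptyset$ and $v_0=1$, and $U_{i+1}$ has $O(1/\ell_i)$ endpoints.

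We first show that
$$x_i\le v_i/m+o(1). \tag{2}$$
Ignore the jobs of level $i$ for which $[r_j,r_j+M\ell_i]$ contains an endpoint of $U_i$. There are none for $i=0$, and otherwise their work is $O(M\ell_i/\ell_{i-1})=o(1)$. For any other punctual job, this interval is disjoint from $U_i$, since it cannot lie inside $U_i$. The job's block is then contained in $A_i\setminus U_i$, which proves (2).

Next, a punctual job runs inside its own segment unless its block is among the last $M$ of that segment. Hence $|A_i\setminus U_{i+1}|=v_i-x_i/s+o(1)$. The set $A_{i+1}$ occupies a $q$-fraction of every group of level $i$. The groups containing an endpoint of $U_{i+1}$ have total length $O(1/B)$. Therefore
$$v_{i+1}=q(v_i-x_i/s)+o(1). \tag{3}$$

From (2) and (3) we get $v_i-v_{i+1}\ge(1+q/s)x_i-o(1)$. Summing gives $\sum_ix_i\le s/(s+q)+o(1)$.

A completed job that is not punctual has $F_j>Mmp_j$. So if the expected cost is at most $cm$, the expected completed work is at most
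$$\frac{s}{s+q}+\frac cM+o(1).$$
Since $1-\rho>s/(s+1)$, this is less than $(1-\rho)(1-q^L)$ when we choose $m$, then $L$ and $M$, and finally $B$ large enough. ◀

## 4 Lower Bounds for Randomized Algorithms

We return to the non-preemptive adversary. The instances in this section are random. An algorithm's guarantees hold for every instance, so they also hold on average over these distributions.

▶ **Theorem 6.** *On two unrelated machines with immediate dispatch, every randomized $(s,\rho)$-algorithm with bounded ratio has $\rho\ge1/(4es)$.*

**Proof.** Let $c$ be the ratio. Fix an integer $m\ge2$, put $q=1-1/m$, and let $B$ be a large integer. The only block of level 0 is $[1,2)$. In a block of level $i<m$, the initial $1/m$-fraction is the *head*, and the rest is cut into $B$ equal blocks of level $i+1$. Choose $\theta$ to divide the lengths of all heads and blocks.

Blocks of level $m$ are filled on both machines. Each head is filled on one machine, chosen by an independent fair coin. At $\theta$ time units before each head, we release a *long* job that both machines can run, with size equal to the length of the head.

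The adversary runs short jobs on arrival. It runs each long job during its head, on the machine that is not filled. Thus $V=2$ and $\mathrm{OPT}\le4$.

Call a job *punctual* if it is completed with $F_j\le mp_j$. The expected work of the other jobs is at most $2\rho+4c/m$.

Call a long job *misplaced* if it is dispatched to the machine on which its head is filled. This has probability $1/2$, because the coin affects only later releases.

Suppose that a misplaced job of level $i$ and size $p$ is punctual. It runs for $p/s$ time units, all but at most $\theta$ of them inside its block. On its machine, the whole head is filled, and so is at least a $q^{m-i-1}$-fraction of each block of level $i+1$. As $B\to\infty$, both $\theta$ and the length of these smaller blocks are $o(p)$. So the short jobs released on this machine during the run, and at least $m\theta$ before its end, have work at least
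$$(1-o(1))\,q^{m-i-1}p/s.$$
None of them is punctual, and different runs give disjoint sets of short jobs. A misplaced job that is not punctual contributes at least this much work itself.

The long jobs of level $i$ have total size $q^i/m$. Hence
$$2\rho+\frac{4c}m\ \ge\ (1-o(1))\sum_{i=0}^{m-1}\frac12\cdot\frac{q^i}{m}\cdot\frac{q^{m-i-1}}s\ \ge\ \frac{1-o(1)}{2es}.$$
Let $B\to\infty$ and then $m\to\infty$. ◀

On one machine there is no dispatching decision to exploit. We use instead the uncertainty about when a quiet interval will end.

▶ **Theorem 7.** *On one machine, every randomized $(s,\rho)$-algorithm with bounded ratio has $\rho\ge\ln(3s+1)/(30s^2)$.*

**Proof.** Let $h=1/(3s)$ and $N=\lceil3s\rceil$. Define $\pi\in(0,1)$ by $(1-\pi)^{-N}=1+1/h$. Cut $[0,Th)$ into $T$ *cells* of length $h$. Fill each cell independently with probability $\pi$, using $\theta=h/T$. Release a *long* job of size 1 at time 0, and again whenever $N$ consecutive empty cells have elapsed since the previous long job was released. Asymptotic notation in this proof refers to $T\to\infty$.

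The adversary runs short jobs on arrival. It runs each long job in the $N$ empty cells preceding the next long job, and it runs the last one at time $Th$. So $\mathrm{OPT}\le2Th+1$, and the algorithm has expected cost $O(T)$.

The expected number of cells needed to see $N$ consecutive empty ones is $((1-\pi)^{-N}-1)/\pi=1/(h\pi)$. By the elementary renewal theorem, the number $n$ of long jobs and the total work satisfy
$$\mathbb E[n]=(1+o(1))h\pi T,\qquad \mathbb E[V]=(2+o(1))h\pi T.$$

A long job is *early* if it is started before time $(T-1)h$. Suppose that $z$ long jobs are completed without being early. All were released by time $Th$, so they cost at least $z(z-1)/(2s)$. Hence $\mathbb E[z]=O(\sqrt T)$.

When an early job starts, consider the first cell that begins strictly later. Given everything the algorithm has seen, this cell is filled with probability $\pi$. In that case, either the long job is rejected, or it runs until at least $h$ time units after the cell ends. In the second case, every short job of the cell is rejected or has flow-time at least $h$. Different completed long jobs give different cells. Moreover, the short jobs completed with flow-time at least $h$ have expected work at most $(\theta/h)\cdot O(T)=O(1)$.

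Up to this $O(1)$ term, each early job thus accounts for expected rejected work at least $h\pi$. A long job that is neither early nor completed accounts for $1\ge h\pi$. The expected rejected work is therefore at least $h\pi\,\mathbb E[n-z]-O(1)$. Dividing by $\mathbb E[V]$ and letting $T\to\infty$ gives $\rho\ge h\pi/2$.

Finally, let $x=\ln(3s+1)/(3s+1)\le1/e$. Then $\pi\ge1-e^{-x}\ge0.8x$, and
$$\rho\ge\frac{0.8\ln(3s+1)}{6s(3s+1)}\ge\frac{\ln(3s+1)}{30s^2}.\qquad ◀$$

## 5 Randomized Scheduling on a Single Machine

We now show that Theorem 7 is tight up to a constant factor. The algorithm tries to run jobs in intervals where little weight arrives. An attempt can fail because the interval ends too soon, and a job can also miss its opportunity altogether. Both kinds of failure concern an $O(\log s/s)$-fraction of the work. Since a job of size $p$ blocks the machine for only $p/s$ time units, the rejected work is smaller by another factor $s$.

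For bounded $s$, Theorem 4 suffices. We therefore assume that $s$ exceeds a large absolute constant, and we set
$$D=\lceil s^2\rceil,\qquad K=sD,\qquad H=8\ln s,\qquad N=\Big\lfloor\frac{s}{32H}\Big\rfloor\ge\frac s{64H}.$$

### 5.1 Algorithm

**Admission policy.** Simulate first-in-first-out on all jobs at speed $1/D$. Let $P_j$ be the half-open execution interval of $j$ in this simulation; it is known at time $r_j$. The maximal intervals of $\bigcup_jP_j$ are called *periods*. They have total length $DV$, and $r_j$ lies in the same period as $P_j$.

Cut $P_j$ into $D$ equal parts, and let $Z_j$ be the interior of a uniformly random part. A job released inside some $Z_j$ is rejected on arrival. All other jobs are *admitted*. Each job is rejected in this way with probability at most $1/D$. From now on, we fix these random choices.

**Allowance.** For a set $S$ of jobs, let $\mu_\lambda(S)$ be the minimum, over unit-speed non-preemptive schedules of $S$, of the total time during which the pending weight exceeds $\lambda$. It suffices to try each order of $S$, starting jobs as early as possible.

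Let $J[u,t)$ be the set of all jobs released in $[u,t)$. The *allowance* $\Lambda(t)$ is the least $\lambda\in\{0\}\cup\{2^i:i\in\mathbb Z\}$ such that
$$\mu_\lambda(J[u,t))\le(t-u)/K\qquad\text{for all }u<t. \tag{4}$$
A least value exists, since (4) holds for large $\lambda$ and $\mu_\lambda=\mu_0$ when $\lambda$ is below every weight. Only release times $u$ need to be checked, so $\Lambda$ is a step function with finitely many steps that is eventually zero. Each set $\{t:\Lambda(t)\le\lambda\}$ is closed, because the left side of (4) is non-decreasing and left-continuous in $t$.

**Stretches.** We cut time into *stretches*, the first of which starts at 0. For a stretch starting at $a$, let $g_a(t)$ be the minimum of $\Lambda$ over $(a,t]$, and let $g_a(a)$ be the right limit of $\Lambda$ at $a$. The stretch is $[a,b)$, where $b$ is the first time at which the admitted weight released in $(a,b]$ exceeds $g_a(b)$. If there is no such time, then $b=\infty$.

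Write $g(t)=g_a(t)$ for $t\in[a,b)$. Then $g$ is non-increasing within a stretch, and $g\le\Lambda$ almost everywhere. The admitted weight released in $(a,t]$ is at most $g(t)$. The stretches and $g$ are known online, and they do not depend on any of the decisions below.

**Aging and rejection policy.** An admitted job is *waiting* until it becomes due or is started in a *burst*, as defined below. Let $W(t)$ be the weight of the waiting jobs.

Time $t$ is an *aging time* if no burst is in progress and $W(t)>8g(t)$. At aging times, each waiting job $j$ receives credit at rate $64w_j/W(t)$. When its credit reaches $p_j$, at a time $\tilde C_j$, the job stops waiting. It is then due during the interval (1) with $\epsilon=1$. Outside bursts, a free machine starts any due job. A due job that is not started during its interval is rejected.

**Burst policy.** A *clock* is set to zero at the start of each stretch. It advances at unit rate exactly when the machine is idle, no burst is in progress, and $0<W(t)\le8g(t)$.

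For each power of two $\ell$, *class* $\ell$ consists of the jobs with $16\ell\le p_j<32\ell$. In each stretch, *round* $n\geq 0$ of class $\ell$ opens when the clock first reads $n\ell$. At that moment we make a list of $N$ waiting jobs of the class, chosen by a fixed rule, or of all of them if there are fewer. Each round has an independent random number $\xi\in[1/2,1)$ with
$$\Pr[\xi\le x]=e^{H(x-1)}\qquad(1/2\le x\le1).$$

When the clock first reads $(n+\xi)\ell$, the burst of this round begins. It consists of consecutive *slots*, one of length $p_j/s$ for each listed job $j$. The machine runs $j$ in its slot if $j$ is still waiting, and otherwise idles through the slot. With probability one, no two bursts are triggered at the same clock reading.

If the stretch ends during a burst, the burst is *cut*: it ends at once and its remaining slots are cancelled. A running job still continues to completion, and we call its remaining running time an *overrun*.

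We record three consequences of these rules.

1. A burst of class $\ell$ lasts at most $32\ell N/s\le\ell/H$, and its overrun is at most $32\ell/s$.
2. Once a slot of $j$ has begun, $j$ is never listed again. So bursts last at most $V/s$ in total. Call a time *occupied* if a burst is in progress or the machine is running. The occupied times have measure at most $2V/s$.
3. No unstarted job is due during a burst. Indeed, none is due just before the burst, when the clock is running, and no credit is given during it.

### 5.2 Analysis

We first show that the allowance is affordable.

▶ **Lemma 8.** *We have $\int\Lambda(t)\,dt\le4(K+1)\mathrm{OPT}$ and $|\{\Lambda>0\}|\le2(K+1)V$.*

**Proof.** Let $\lambda$ be zero or a power of two. Take any unit-speed non-preemptive schedule of all jobs, and let $Y$ be the set of times at which its pending weight exceeds $\lambda$.

If $\Lambda(t)>\lambda$, then (4) fails for some $u<t$. Let $t'\ge t$ be the first time outside $Y$. When the schedule is restricted to $J[u,t)$, its pending weight can exceed $\lambda$ only within $Y\cap[u,t')$. Hence
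$$|Y\cap[u,t']|\ \ge\ \max\Big\{\frac{t-u}K,\ t'-t\Big\}\ \ge\ \frac{t'-u}{K+1}.$$
By the one-dimensional maximal inequality, the union of the intervals in which $Y$ has density at least $\alpha$ has measure at most $2|Y|/\alpha$. So $|\{\Lambda>\lambda\}|\le2(K+1)|Y|$.

For $\lambda=0$, a schedule that never idles unnecessarily has $|Y|=V$. This proves the second bound. For the first, use an optimal schedule, multiply by $\lambda$, and sum over powers of two. The powers of two below $x$ sum to at most $2x$, and to exactly $x$ when $x$ is itself a power of two. ◀

The allowance is also large enough that almost every job could wait for a suitable interval inside one stretch.

▶ **Lemma 9.** *There are a set $X$ of times with $|X|\le V/s$ and a set of exceptional jobs of work at most $2V/s$ with the following property. Every admitted non-exceptional job $j$ can be given an interval $I_j=[d_j-p_j/4,\ d_j)$, starting no earlier than $r_j$, so that:*

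*(i) each $I_j$ lies in one stretch, and each time lies in at most two of these intervals;*

*(ii) for every $t\notin X$, these jobs with $r_j\le t<d_j$ have total weight at most $4g(t)$.*

**Proof.** Consider a period $[t_0,f)$. As long as $t_{i-1}<f$, let $\lambda_i$ be the minimum of $\Lambda$ over $(t_{i-1},f]$, and let $t_i$ be the last time in this interval at which it is attained. The values $\lambda_i$ increase strictly. So the process ends at $f$, and $\lambda_1+\dots+\lambda_i\le2\lambda_i$.

By (4) at time $t_i$, the set $J[t_{i-1},t_i)$ has a schedule $S_i$ whose pending weight exceeds $\lambda_i$ on a set $X_i$ of measure at most $(t_i-t_{i-1})/K$. Let $X$ be the union of these sets over all periods. Their measures sum to at most $DV/K=V/s$.

Let $t_i'\ge t_i$ be the first time outside $X_i$. We divide the jobs of $S_i$ into three types.

- A job is *left over* if it is pending in $S_i$ at time $t_i'$. These jobs weigh at most $\lambda_i$. The *window* of such a job is $Z_j$.
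- Any other job is *exceptional* if the second half of its execution in $S_i$ lies in $X_i$. These jobs have work at most $2|X_i|$.
- The remaining jobs are *regular*. The window of such a job is the interior of the first half of its execution.

For a regular job, the second half of its execution contains a time $\tau\notin X_i$. Since $\tau<t_i'$ and $[t_i,t_i')\subseteq X_i$, we have $\tau<t_i$. Its window therefore lies in $[t_{i-1},t_i)$. All jobs released in the window are pending in $S_i$ at time $\tau$, so they weigh at most $\lambda_i$. This is where we use that $S_i$ is non-preemptive.

No window contains both endpoints $a<b$ of a stretch. For a regular window, this would require released weight greater than $g_a(b)\ge\lambda_i$. In $Z_j$, no admitted job is released at all. Each window has length at least $p_j/2$, so we can choose $I_j$ in its closure and within one stretch. The regular windows are pairwise disjoint, and so are the $Z_j$. This proves (i).

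For (ii), let $t\notin X$ lie in the stretch starting at $a$. The admitted jobs released in $(a,t]$ weigh at most $g(t)$. Suppose that some job has $r_j\le a\le t<d_j$. Then $r_j$, $a$ and $t$ lie in one period. Let $a\in[t_{i-1},t_i)$, so that $g(t)\ge\lambda_i$.

The left-over jobs of this kind weigh at most $\lambda_1+\dots+\lambda_i\le2\lambda_i$. A regular job of this kind must belong to $S_i$, and it is pending there at time $t$. Such jobs weigh at most $\lambda_i$. The total is at most $4g(t)$. ◀

▶ **Lemma 10.** *The cost of the algorithm is $O(K)\cdot\mathrm{OPT}$.*

**Proof.** A completed job has flow-time at most twice its time spent waiting, plus $p_j/s$. It therefore suffices to bound $\int W$. This integral is finite because $\Lambda$ is eventually zero. Write it as $Q_1+Q_0$, where $Q_1$ is the integral over aging times.

Let $t$ be a non-aging time in a stretch starting at $a$. We claim that
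$$W(t)\le9\,g\big((a+t)/2\big).$$
This is immediate outside bursts. Suppose that $t$ lies in a burst of class $\ell$ that began at $t_0$. Then $t-t_0\le\ell/H<\ell/2\le t_0-a$, so $(a+t)/2<t_0$. The clock was running at some time $t_1$ between $(a+t)/2$ and $t_0$. Thus $W(t)\le W(t_1)+g(t)\le8g(t_1)+g(t)$, which proves the claim. Integrating gives $Q_0\le18\int\Lambda$.

To bound $Q_1$, fix an optimal schedule, with pending weight $W^*(t)$. Order the jobs by release time, breaking ties in a fixed way. For a waiting job $j$, let $R_j$ be the weight of the waiting jobs up to and including $j$. Let $z_j$ be the positive part of the difference between the processing that $j$ has received in the optimal schedule and its credit. Put $\Phi=\sum_jR_jz_j$, summed over waiting jobs.

Arrivals do not change $\Phi$, and departures do not increase it. The optimal schedule increases $\Phi$ at rate at most $W$. Every waiting job already completed by that schedule has $z_j>0$, and $\sum_jR_jw_j\ge W^2/2$. So at aging times, the credits decrease $\Phi$ at rate at least
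$$\frac{64}W\Big(\frac{W^2}2-WW^*\Big)=32W-64W^*.$$
Since $\Phi$ starts at zero and stays non-negative, $32Q_1-64\,\mathrm{OPT}\le Q_0+Q_1$. Lemma 8 completes the proof. ◀

It remains to bound the two kinds of failure.

▶ **Lemma 11.** *The aging times have total measure $T=O(HV/s)$.*

**Proof.** An admitted non-exceptional job $j$ is *missed* if it is still waiting at time $d_j$. Let $V'$ be the work of the missed jobs.

At an aging time outside $X$, Lemma 9(ii) shows that missed and exceptional jobs make up at least half of the waiting weight. They receive credit at total rate at least 32, and no job receives more credit than its size. Therefore
$$32(T-V/s)\le V'+2V/s. \tag{5}$$

Now let $j$ be a missed job of class $\ell$. It is waiting throughout $I_j$.

**Case 1: the clock advances by at least $p_j/8\ge2\ell$ during $I_j$.** Then some round of class $\ell$ opens and completes its burst within $I_j$. Job $j$ was not on its list, so the list had $N$ jobs. The burst lasted at least $16\ell N/s\ge p_j/(128H)$.

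**Case 2: the clock advances by less.** Since $W>0$ on $I_j$, every time in $I_j$ at which the clock is stopped is occupied or aging. These times have measure at least $p_j/8$.

In both cases, $p_j$ is at most $128H$ times the occupied time in $I_j$, plus 8 times the aging time in $I_j$. By Lemma 9(i),
$$V'\le512HV/s+16T.$$
Together with (5), this gives $16T\le(512H+34)V/s$. ◀

▶ **Lemma 12.** *The expected total length of the overruns is $O(HV/s^2)$.*

**Proof.** Fix a finite stretch $[a,b)$, a class $\ell$ and a round number $n$. Condition on the random numbers of all other rounds. Consider the execution in which the burst of this round is suppressed. We may assume that the round opens with a non-empty list. Let $y\ell$ be the total length of its slots, so $y\le1/H$. Let $(n+x)\ell$ be the final clock reading of the stretch in this execution. Neither $x$ nor $y$ depends on the round's number $\xi$.

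The real execution agrees with this one until the clock reads $(n+\xi)\ell$. The clock is never faster than real time. Hence the burst is completed if $\xi\le x-y$, and it can be cut only if $x-y<\xi\le x$. In particular, it is never cut if $x<1/2$.

**Case 1: $x\ge1/2+y$.** The distribution of $\xi$ gives
$$\Pr[\text{cut}]\le(e^{Hy}-1)\Pr[\xi\le x-y]\le2Hy\Pr[\text{completed}].$$

**Case 2: $1/2\le x<1/2+y$.** Here $\Pr[\xi\le x]\le e^{1-H/2}=e/s^4\le1/2$. Let $A$ be the event that the stretch ends with the clock in $[(n+\frac12)\ell,(n+1)\ell)$. This event occurs whenever $\xi>x$. So $\Pr[\text{cut}]\le(2e/s^4)\Pr[A]$.

An overrun is at most $32\ell/s$. In every case, the expected overrun of the round is thus at most
$$\frac{64H}{s}\,y\ell\Pr[\text{completed}]+\frac{64e}{s^5}\,\ell\Pr[A]. \tag{6}$$

Remove the conditioning and sum over all rounds of all stretches. Completed bursts last at most $V/s$ in total, so the first terms of (6) sum to at most $64HV/s^2$.

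Suppose that a stretch has final clock reading $\tau$. Then $A$ occurs for at most one round per class, and only for classes $\ell\le2\tau$. These values of $\ell$ sum to at most $4\tau$. The clock runs only while $g>0$, so by Lemma 8 the final readings sum to $O(KV)=O(s^3V)$. The second terms of (6) therefore sum to $O(V/s^2)$. ◀

▶ **Theorem 13.** *For every $s\ge1$, there is a randomized $O(s^3)$-competitive $(s,\rho)$-algorithm on one machine with $\rho=O(\log(s+1)/s^2)$. Hence, with no restriction on running time, the randomized work threshold on one machine is $\Theta(\log(s+1)/s^2)$.*

**Proof.** The ratio is given by Lemma 10. The admission policy rejects expected work at most $V/s^2$.

Let $Y$ be the set of times at which the machine runs outside bursts. It consists of the overruns and the executions of due jobs. The due jobs have total size at most $64T$, so their executions take at most $64T/s$. By Lemmas 11 and 12,
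$$\mathbb E|Y|=O(HV/s^2).$$
The interval (1) of a rejected due job contains no burst and no idle time, so it lies in $Y$. Lemma 3, with $\sigma=64$ and $\epsilon=1$, bounds the work of these jobs by $128|Y|$. The matching lower bound is Theorem 7. ◀

## 6 Conclusion

When rejection is measured by weight, any positive budget makes speed unnecessary. When it is measured by work, the two resources must be traded against each other. To reject only a small fraction $\rho$ of the work with a bounded ratio, a deterministic algorithm needs speed about $1/\rho$. A randomized algorithm on one machine needs speed $\Theta\big(\sqrt{\log(1/\rho)/\rho}\big)$.

The exact randomized thresholds remain open, even at $s=1$. We also do not know whether Theorem 13 can be achieved in polynomial time, or whether it extends to several machines when dispatching may be delayed. By Theorem 5, any such extension needs a lower bound on the optimum that is stronger than the preemptive relaxation.
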